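\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\bF}{\overline{F}}
\newcommand{\bG}{\overline{G}}
\newcommand{\lec}{\leq_{\rm c}}

\title{Non-comparability in the convex transform order:\\ a short proof, with applications}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Arab, Hadjikyriakou and Oliveira showed that two parallel systems of independent exponential components, each having a single component of smallest hazard rate, are not comparable in the convex transform order. Systems that differ only by a change of time scale must be excepted. We give a simpler proof, which uses no densities, no derivatives and no asymptotics of quantile functions. It rests on a criterion for continuous, strictly increasing lifetime distributions on $[0,\infty)$: if two of them are not long-tailed and have asymptotically equivalent tails after a change of scale, then they are comparable only when that change of scale makes them equal. The criterion fails for every long-tailed distribution in this family. We also treat Gamma components whose dominant terms match, and Weibull components with a common shape and equally many components of smallest rate.

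\medskip\noindent
\textbf{Keywords:} convex transform order; parallel system; long-tailed distribution.

\noindent
\textbf{AMS Subject Classification:} 60E15, 60E05, 62N05.
\end{abstract}

\section{Introduction}

The ageing of a system is commonly described by the behaviour of its failure rate, and stochastic orders make it possible to say that one system ages faster than another. Accounts of this subject may be found in Barlow and Proschan~\cite{BP} or Shaked and Shanthikumar~\cite{SS}. The order considered here is the convex transform order of van Zwet~\cite{VZ}, which compares two distribution functions $F$ and $G$ through the convexity of $h=G^{-1}\circ F$. For parallel systems $h$ seldom has a closed form, so its convexity has to be decided indirectly.

Kochar and Xu~\cite{KX} proved that a parallel system of independent, identically distributed exponential components ages faster, in this sense, than one with the same number of heterogeneous exponential components. They conjectured that two heterogeneous systems are also ordered when their vectors of hazard rates are ordered by majorization. Arab et al.~\cite{AHO1} disproved this for two components by an analysis of sign variations. The same authors then proved non-comparability for any numbers of components, provided that in each system the smallest hazard rate occurs only once (Theorem~22 in~\cite{AHO2}; all our references to that paper are to its arXiv version). Their proof has three stages. The densities are expanded in order to verify a two-sided bound; the bound is shown to give $h(x)-cx\to0$ for a suitable $c$ (their Theorem~19); and a study of $h'$ shows that such an asymptote rules out convexity and concavity unless $h$ is linear (their Theorem~15). A second proof obtains the asymptote from a criterion for a subclass of the rapidly varying tails (their Theorem~31 and Example~34). These are the simplest proofs we know of.

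Our purpose is to show that the asymptote is not needed. We use convexity first: if $h$ is convex or concave and is not the line $cx$, then it eventually stays a fixed distance away from that line. When the tails are equivalent, this says that a fixed shift has asymptotically no effect on the tail, which is plainly false for exponential tails. The argument takes a few lines and proves the theorem on parallel systems together with a general tail criterion. In that criterion the rapid variation hypothesis of~\cite{AHO2} is replaced by the requirement of not being long-tailed, which turns out to be necessary as well. The idea of setting $h(0)=0$ against the behaviour at infinity, and the choice of $c$, come from~\cite{AHO2}. Long-tailed distributions are a classical notion, for which we refer to Foss et al.~\cite{FKZ}. None of our proofs relies on a result from these references.

Section~2 fixes the notation. Section~3 contains the whole proof of the theorem on parallel systems, including the exception for proportional hazard rates, which is missing from its statement in~\cite{AHO2}. In Section~4 we show that the tail condition is sharp and recover Theorems~19 and~31 of~\cite{AHO2}. Gamma and Weibull components are treated in Section~5.

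\section{Preliminaries}

Let $\mathcal{F}$ be the family of distribution functions that vanish at $0$ and are continuous and strictly increasing on $[0,\infty)$, so that their inverses exist (see Remark~\ref{rem:flat} for weaker assumptions). Throughout, $X$ and $Y$ have distribution functions $F,G\in\mathcal{F}$ and tails $\bF=1-F$ and $\bG=1-G$. The function $h=G^{-1}\circ F$ is an increasing bijection of $[0,\infty)$, and
\begin{equation}\label{eq:h}
h(0)=0,\qquad \bG(h(x))=\bF(x).
\end{equation}
Limits are taken as the variable tends to $+\infty$, and $a(x)\sim b(x)$ means $a(x)/b(x)\to1$. The word ``between'' allows equality. We write $X_{k:k}=\max(X_1,\ldots,X_k)$ for the lifetime of a parallel system.

\begin{definition}
We write $X\lec Y$, and call $\lec$ the convex transform order, if $h$ is convex. The variables are comparable if $X\lec Y$ or $Y\lec X$. As $F^{-1}\circ G=h^{-1}$, this means that $h$ is convex or concave.
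\end{definition}

\begin{definition}\label{def:long}
$G$ is long-tailed if $\bG(x+d)\sim\bG(x)$ for some $d\neq0$.
\end{definition}

\begin{remark}\label{rem:long}
The relation in Definition~\ref{def:long} extends to the integer multiples of $d$ by iteration, and then to all real shifts by monotonicity. So this is the usual notion, as in~\cite{FKZ}.
\end{remark}

\section{Non-comparability of parallel systems}

We begin with an elementary property of convex functions, which sharpens the third part of Theorem~15 in Arab et al.~\cite{AHO2}.

\begin{lemma}\label{lem:gap}
Let $u:[0,\infty)\to\mathbb{R}$ be convex or concave, with $u(0)=0$, and not identically zero. Then some $d\neq0$ lies between $0$ and $u(x)$ for all large $x$.
\end{lemma}

\begin{proof}
Replacing $u$ by $-u$ if necessary, assume that $u$ is convex. Choose $a$ with $u(a)\neq0$, taking $u(a)>0$ if possible. Put $d=u(a)/2$ and let $x\geq a$. If $u(a)>0$, then $u(x)\geq\frac{x}{a}u(a)\geq d$. Otherwise $u\leq0$ everywhere, and $u(x)\leq\frac12u(a)+\frac12u(2x-a)\leq d$.
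\end{proof}

The criterion follows at once.

\begin{theorem}\label{thm:crit}
Let $F,G\in\mathcal{F}$. Assume that $G$ is not long-tailed and that $\bF(x)\sim\bG(cx)$ for some $c>0$. Then $X$ and $Y$ are comparable if and only if $F(x)=G(cx)$ for all $x$.
\end{theorem}

\begin{proof}
The equality means that $h(x)=cx$, so it implies comparability. Suppose that $h$ is convex or concave and is not the function $cx$. By Lemma~\ref{lem:gap} applied to $h(x)-cx$, there is $d\neq0$ such that $cx+d$ lies between $cx$ and $h(x)$ for all large $x$. Since $\bG$ is monotone,
$$
\frac{\bG(cx+d)}{\bG(cx)}\quad\text{lies between}\quad 1\quad\text{and}\quad
\frac{\bG(h(x))}{\bG(cx)}=\frac{\bF(x)}{\bG(cx)}\longrightarrow1 .
$$
Hence $G$ is long-tailed, a contradiction.
\end{proof}

We may now prove the main result.

\begin{theorem}\label{thm:main}
Let $X_1,\ldots,X_k$ be independent exponential variables with hazard rates $\lambda_1\leq\cdots\leq\lambda_k$, and let $Y_1,\ldots,Y_m$ be independent exponential variables with hazard rates $\theta_1\leq\cdots\leq\theta_m$. Assume that the smallest rate occurs the same number $p$ of times in both lists. Then $X_{k:k}$ and $Y_{m:m}$ are not comparable in the convex transform order, unless $k=m$ and $\lambda_i/\theta_i$ does not depend on $i$, in which case they have the same distribution up to scale.
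\end{theorem}

\begin{proof}
The two distribution functions are $F(x)=\prod_{i}(1-e^{-\lambda_ix})$ and $G(x)=\prod_{j}(1-e^{-\theta_jx})$. Multiplying out,
\begin{equation}\label{eq:tails}
\bF(x)\sim pe^{-\lambda_1x},\qquad \bG(x)\sim pe^{-\theta_1x}.
\end{equation}
So $G$ is not long-tailed, and $\bF(x)\sim\bG(cx)$ with $c=\lambda_1/\theta_1$. By Theorem~\ref{thm:crit}, the systems are comparable if and only if
$$
\prod_{i=1}^k(1-e^{-\lambda_ix})=\prod_{j=1}^m(1-e^{-c\theta_jx})\qquad\text{for all }x>0.
$$
Such a product determines its list of rates: read off the smallest from~\eqref{eq:tails}, divide by the corresponding factor, and repeat until the quotient is the constant~$1$. The identity therefore holds exactly when $k=m$ and $\lambda_i=c\theta_i$ for every $i$.
\end{proof}

\begin{remark}
Some comments on the scope of Theorem~\ref{thm:main}.
\begin{enumerate}
\item
The case $p=1$ is Theorem~22 in Arab et al.~\cite{AHO2}. The exception is not stated there, but it is unavoidable, as is seen by taking two identical systems or $k=m=1$.
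\item
Proportional vectors with the same sum are equal. So the ordering conjectured by Kochar and Xu~\cite{KX} fails for every pair of distinct ordered rate vectors, one majorizing the other, whose smallest entries have the same multiplicity.
\item
The assumption on multiplicities cannot be dropped, since a homogeneous system is comparable with every heterogeneous one of the same size (Theorem~3.1 in~\cite{KX}).
\end{enumerate}
\end{remark}

\section{Long tails and non-comparability}

This section is not needed for Theorem~\ref{thm:main}. We first show that the hypothesis on $G$ in Theorem~\ref{thm:crit} cannot be weakened.

\begin{proposition}\label{prop:sharp}
For every long-tailed $G\in\mathcal{F}$ there is $F\in\mathcal{F}$ such that $\bF(x)\sim\bG(x)$ and $h$ is strictly convex. In particular, $X\lec Y$ although $F$ is not a rescaling of $G$.
\end{proposition}

\begin{proof}
The function $h(x)=x-1+e^{-x}$ is a strictly convex increasing bijection of $[0,\infty)$, so $F=G\circ h\in\mathcal{F}$. From $x-1\leq h(x)\leq x$ we get $\bG(x)\leq\bF(x)\leq\bG(x-1)$, and $\bG(x-1)\sim\bG(x)$ by Remark~\ref{rem:long}.
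\end{proof}

Arab et al.~\cite{AHO2} work with tails that they call exponentially rapidly varying (their Definition~29). These are the rapidly varying tails such that, for every function $\phi$,
\begin{equation}\label{eq:erpv}
\phi(x)\sim x\quad\text{and}\quad\bG(\phi(x))\sim\bG(x)
\qquad\Longrightarrow\qquad\phi(x)-x\to0 .
\end{equation}
We have written their condition in contrapositive form, reading ``$\lim\neq$'' as failure to converge to the stated value. The choice $\phi(x)=x+1$ shows that these distributions are not long-tailed. Moreover, if the densities satisfy $f(x)\sim cg(cx)$, integration gives $\bF(x)\sim\bG(cx)$. So Theorem~\ref{thm:crit} contains the non-comparability criteria that they derive for this class, including their Corollary~33, to which the exception $F(x)=G(cx)$ must again be added.

Their Theorem~31 also asserts that $h$ has an asymptote. This follows from the same use of monotonicity, with no appeal to rapid variation and no separate condition on $F$.

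\begin{proposition}\label{prop:asym}
Let $F,G\in\mathcal{F}$. If $\bG$ satisfies~\eqref{eq:erpv} and $\bF(x)\sim\bG(cx)$ for some $c>0$, then $h(x)-cx\to0$.
\end{proposition}

\begin{proof}
Let $\phi(y)$ be the point of $[y-1,y+1]$ nearest to $h(y/c)$. Then $\phi(y)\sim y$. As $\phi(y)$ lies between $y$ and $h(y/c)$, the ratio $\bG(\phi(y))/\bG(y)$ lies between $1$ and $\bF(y/c)/\bG(y)$, so it tends to $1$. By~\eqref{eq:erpv},
$$
\min\bigl(1,|h(y/c)-y|\bigr)=|\phi(y)-y|\longrightarrow0. \qedhere
$$
\end{proof}

The density criterion, Theorem~19 in~\cite{AHO2}, is also a consequence of Lemma~\ref{lem:gap}. The first step of the proof below is the same as theirs.

\begin{proposition}\label{prop:dens}
Let $F,G\in\mathcal{F}$ have densities $f$ and $g$, and let $c>0$. Assume that, for each $\varepsilon>0$,
\begin{equation}\label{eq:dens}
cg(cx+\varepsilon)\leq f(x)\leq cg(cx-\varepsilon)\qquad\text{for all large }x.
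\end{equation}
Then $h$ is neither convex nor concave, unless $h(x)=cx$ for all $x$.
\end{proposition}

\begin{proof}
Integrating~\eqref{eq:dens} gives $\bG(cx+\varepsilon)\leq\bG(h(x))\leq\bG(cx-\varepsilon)$ for large $x$. If the conclusion fails, take $d$ from Lemma~\ref{lem:gap} applied to $h(x)-cx$, and put $\varepsilon=|d|/2$. For large $x$ we obtain
\begin{align*}
\bG(cx+d/2)&\leq\bG(h(x))\leq\bG(cx+d) &&\text{if }d>0,\\
\bG(cx+d)&\leq\bG(h(x))\leq\bG(cx+d/2) &&\text{if }d<0.
\end{align*}
In both cases $\bG(y)\leq\bG(y+\varepsilon)$ for all large $y$. This is impossible for a positive function that tends to $0$.
\end{proof}

\begin{remark}\label{rem:flat}
Strict monotonicity was assumed only for convenience. Let $F$ and $G$ be continuous, with $F(0)=G(0)=0$ and unbounded supports, and put $G^{-1}(t)=\min\{y\geq0:G(y)=t\}$. Then~\eqref{eq:h} still holds. The proofs of Propositions~\ref{prop:asym} and~\ref{prop:dens} are unchanged, and that of Theorem~\ref{thm:crit} shows that $h$ is either $cx$ or neither convex nor concave. Unbounded support is implicit in~\cite{AHO2} and cannot be omitted: $F(x)=\sqrt{x}$ and $G(x)=x$ on $[0,1]$ satisfy~\eqref{eq:dens} trivially, yet $h(x)=\min(\sqrt{x},1)$ is concave.
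\end{remark}

\section{Applications}

We close with the two other main families of components studied in~\cite{AHO2}. Call a component of a system of Gamma lifetimes \emph{dominant} if it has the smallest rate and, among the components with that rate, the largest shape.

\begin{proposition}\label{prop:gamma}
Consider two parallel systems of independent Gamma components, with arbitrary positive shapes and rates. Assume that both have the same number $p$ of dominant components, and that these have the same shape $\alpha$ in both systems. Then the two lifetimes are comparable if and only if they have the same distribution up to scale.
\end{proposition}

\begin{proof}
A Gamma variable with shape $\beta$ and rate $\mu$ has tail equivalent to $(\mu x)^{\beta-1}e^{-\mu x}/\Gamma(\beta)$. The tail of a maximum of finitely many independent variables is equivalent to the sum of their tails. So, if $\lambda$ and $\theta$ are the rates of the dominant components,
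$$
\bF(x)\sim\frac{p(\lambda x)^{\alpha-1}e^{-\lambda x}}{\Gamma(\alpha)},\qquad
\bG(x)\sim\frac{p(\theta x)^{\alpha-1}e^{-\theta x}}{\Gamma(\alpha)}.
$$
Thus $G$ is not long-tailed, and Theorem~\ref{thm:crit} applies with $c=\lambda/\theta$.
\end{proof}

Proposition~37 in~\cite{AHO2}, for integer shapes, places its matching condition on the last component of each system. The tail comparison requires a condition on the dominant components, and we make no claim in other cases.

Weibull lifetimes with shape less than $1$ are long-tailed. Neither Theorem~\ref{thm:crit} nor condition~\eqref{eq:erpv}, on which the proof of Proposition~35 in~\cite{AHO2} relies, is then available. That proposition nevertheless holds for every shape, with the exception for proportional rates, because the tails agree closely enough for Lemma~\ref{lem:gap} to be used directly.

\begin{proposition}
Fix $\alpha>0$. Theorem~\ref{thm:main} remains true, under the same assumption on the multiplicities of $\lambda_1$ and $\theta_1$, when $X_i$ and $Y_j$ have the Weibull tails $e^{-(\lambda_ix)^\alpha}$ and $e^{-(\theta_jx)^\alpha}$.
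\end{proposition}

\begin{proof}
Rescaling either system does not affect comparability, so assume $\lambda_1=\theta_1=1$. Multiplying out the products, we find $\eta>0$ such that both $\bF(x)$ and $\bG(x)$ are of the form $pe^{-x^\alpha}\bigl(1+O(e^{-\eta x^\alpha})\bigr)$. Taking logarithms in~\eqref{eq:h},
$$
h(x)^\alpha-x^\alpha=O\bigl(e^{-\eta x^\alpha}\bigr)+O\bigl(e^{-\eta h(x)^\alpha}\bigr).
$$
Since $h(x)\to\infty$, the left side tends to $0$, so the second error term is also $O(e^{-\eta x^\alpha})$. Hence
$$
h(x)=x\bigl(1+O(x^{-\alpha}e^{-\eta x^\alpha})\bigr)^{1/\alpha}=x+o(1).
$$
By Lemma~\ref{lem:gap}, the systems are comparable if and only if $h(x)=x$ for all $x$, that is, $F=G$. After the substitution $t=x^\alpha$, the last step in the proof of Theorem~\ref{thm:main} shows that this happens exactly when $k=m$ and $\lambda_i=\theta_i$ for every $i$.
\end{proof}

\begin{thebibliography}{9}

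\bibitem{AHO1}
I.~Arab, M.~Hadjikyriakou and P.~E.~Oliveira,
On a conjecture about the comparability of parallel systems with respect to convex transform order,
arXiv:1901.03238 (2019).

\bibitem{AHO2}
I.~Arab, M.~Hadjikyriakou and P.~E.~Oliveira,
Non-comparability with respect to the convex transform order with applications,
\emph{J. Appl. Probab.} \textbf{57} (2020), 1339--1348; arXiv:1909.03024.

\bibitem{BP}
R.~E.~Barlow and F.~Proschan,
\emph{Statistical Theory of Reliability and Life Testing: Probability Models},
Holt, Rinehart and Winston, New York, 1975.

\bibitem{FKZ}
S.~Foss, D.~Korshunov and S.~Zachary,
\emph{An Introduction to Heavy-Tailed and Subexponential Distributions},
2nd ed., Springer, New York, 2013.

\bibitem{KX}
S.~C.~Kochar and M.~Xu,
Comparisons of parallel systems according to the convex transform order,
\emph{J. Appl. Probab.} \textbf{46} (2009), 342--352.

\bibitem{SS}
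M.~Shaked and J.~G.~Shanthikumar,
\emph{Stochastic Orders},
Springer, New York, 2007.

\bibitem{VZ}
W.~R.~van Zwet,
\emph{Convex Transformations of Random Variables},
Mathematical Centre Tracts 7, Amsterdam, 1964.

\end{thebibliography}

\end{document}
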